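\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{observation}{Observation}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\modelsOf}[1]{\llbracket #1\rrbracket}
\newcommand{\wS}{\mathtt{S}}
\newcommand{\wA}{\mathtt{A}}
\newcommand{\wX}{\mathtt{X}}
\newcommand{\wY}{\mathtt{Y}}
\newcommand{\wR}{\mathtt{R}}
\newcommand{\DOWN}{\mathtt{DOWN}}
\newcommand{\UP}{\mathtt{UP}}
\newcommand{\READ}{\mathtt{READ}}
\newcommand{\MULT}{\mathtt{MULT}}
\newcommand{\whalt}{\omega_{\mathtt{halt}}}

\title{Five Worlds and Five Formulas: The Exact Threshold for\\ Turing Completeness of Damped Belief Revision Loops}
\author{Claude}
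\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauerwald and Beierle simulate Turing machines by revising a ranking function over four worlds with a repeated loop of five formulas, using an operator built from the machine. We determine the least resources needed when the operator is \emph{damped}, that is, when it shifts the countermodels of the input by a non-negative amount that depends only on the input and, in a monotone and non-expansive way, on how firmly the input was believed. Darwiche and Pearl's operator and reinforcement revision are damped. For every damped operator and every fixed loop of contingent inputs, we prove that beliefs are eventually periodic and termination is decidable if there are at most four worlds, or if the loop contains at most four distinct formulas. Both bounds are tight simultaneously: Darwiche and Pearl's operator computes every partial computable function with loops over five fixed formulas that have five models in total.
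\end{abstract}

\section{Introduction}

An agent who hears the same conflicting reports again and again keeps changing her mind. If her epistemic state is a total preorder over finitely many worlds, she must eventually repeat herself. If it is a ranking function, she has unbounded memory, and her long-run behaviour can be much harder to predict.

\citet{SB22} showed that it can be as hard as the halting problem. For each Turing machine they construct a revision operator that satisfies the postulates of \citet{DP97} and simulates the machine when fed a loop of five formulas over two atoms. The transition table is part of the operator, which decodes a tape from a rank, performs a step and encodes the result. The familiar operator $\bullet$ of Darwiche and Pearl occurs in their proof only to fill in the cases that the simulation never meets. They close by proposing to study postulates that limit computational power. In related work, \citet{Lib97} determined the complexity of finite revision sequences, \citet{BS09} studied fixed points and cycles of repeated upgrades of plausibility models, and \citet{KR17} proved Turing completeness of epistemic programs, which act on Kripke models of growing size. None of these works bounds from below the number of worlds or formulas that universal computation requires.

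In this paper, we ask whether the theorem of Sauerwald and Beierle can be improved to hold for an ordinary operator such as $\bullet$. We introduce a class of such operators, called damped, and answer the question exactly for fixed loops of contingent inputs.
\begin{itemize}
\item Over two atoms the improvement is impossible, whatever loop and computable encodings are used. Over any finite signature, it remains impossible if the loop has at most four distinct formulas, or if these have at most four maximal consistent subsets (Theorem~\ref{thm:lower}).
\item With one more world it is possible. The operator $\bullet$ is Turing complete with five distinct formulas that have five models in total (Theorem~\ref{thm:upper}).
\end{itemize}
In both results we count distinct formulas. A formula may occur in the loop any number of times.

\section{Formal Background}

We work with a finite propositional signature and write $\Omega$ for its set of interpretations, or \emph{worlds}. Equivalent formulas are identified. A formula is \emph{contingent} if it has both a model and a countermodel. All inputs to revision are assumed to be contingent.

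A \emph{ranking function} \citep{Spo88} is a map $\kappa:\Omega\to\N$ that takes the value $0$. Its beliefs are the formulas true throughout $\modelsOf{\kappa}=\{\omega\mid\kappa(\omega)=0\}$, and $\preceq_\kappa$ is the total preorder that compares worlds by rank. We put $\kappa(\alpha)=\min\{\kappa(\omega)\mid\omega\models\alpha\}$ and call
\[
\tau_\kappa(\alpha)=\kappa(\neg\alpha)-\kappa(\alpha)
\]
the \emph{firmness} of $\alpha$. Since $\kappa(\alpha)$ or $\kappa(\neg\alpha)$ is zero, $\kappa(\alpha)=\max(-\tau_\kappa(\alpha),0)$.

\section{Damped Revision in the Darwiche--Pearl Framework}

\subsection{Damped Operators}

Like Spohn's conditionalization, our operators move the countermodels of the input as one block relative to its models.

\begin{definition}\label{def:damped}
An operator $\star$ on ranking functions is \emph{damped} if for each contingent $\alpha$ there is a function $h_\alpha:\Z\to\N$ such that
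\begin{equation}\label{eq:step}
(\kappa\star\alpha)(\omega)=\kappa(\omega)-\kappa(\alpha)+
\begin{cases}
0&\text{if }\omega\models\alpha,\\
h_\alpha(\tau_\kappa(\alpha))&\text{otherwise,}
\end{cases}
\end{equation}
and the following hold for all $\tau\in\Z$:
\begin{itemize}
\item[\normalfont(D1)] $\tau+h_\alpha(\tau)\geq 1$,
\item[\normalfont(D2)] $0\leq h_\alpha(\tau)-h_\alpha(\tau+1)\leq 1$.
\end{itemize}
The number $h_\alpha(\tau_\kappa(\alpha))$ is the \emph{boost} of the revision.
\end{definition}

Revision turns the firmness $\tau$ of the input into $\tau+h_\alpha(\tau)$. Thus (D1) says that the input is accepted, and $h_\alpha\geq0$ says that hearing $\alpha$ never weakens it. By (D2), if two agents disagree on the firmness of $\alpha$ and both revise by $\alpha$, their disagreement neither grows nor is reversed.

The worlds in $\modelsOf{\kappa\star\alpha}$ are the $\preceq_\kappa$-minimal models of $\alpha$. Rank differences among models and among countermodels are preserved, and no countermodel gains on a model. By the semantic characterisation of \citet{DP97}, a damped operator therefore satisfies their version of the AGM postulates and their four iteration postulates.

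The choice $h_\alpha(\tau)=\max(-\tau,0)+1$ gives the operator of \citet{DP97}:
\[
(\kappa\bullet\alpha)(\omega)=
\begin{cases}
\kappa(\omega)-\kappa(\alpha)&\text{if }\omega\models\alpha,\\
\kappa(\omega)+1&\text{otherwise.}
\end{cases}
\]
Replacing $1$ by an integer $k\geq1$ gives reinforcement revision $\bullet_k$ with evidence degree $k$ \citep{JT07}. The choice $h_\alpha(\tau)=\max(k-\tau,0)$ conditionalizes to firmness $k$ unless $\alpha$ is already firmer. The rule and the degree may vary with the input.

By (D2), $h_\alpha$ is non-increasing, so it has a constant value $c_\alpha$ for all large $\tau$, and $h_\alpha\geq c_\alpha$ everywhere. Likewise $\tau+h_\alpha(\tau)$ is non-decreasing and positive, hence constant for all sufficiently negative $\tau$. Each $h_\alpha$ is therefore given by a finite table.

\subsection{Computing with Loops}

A \emph{loop} is a non-empty sequence $\Lambda=(\alpha_0,\dots,\alpha_{m-1})$ of contingent formulas. We put $\alpha_t=\alpha_{t\bmod m}$ for $t\in\N$. A \emph{run} of $\Lambda$ is a sequence of ranking functions with $\kappa_{t+1}=\kappa_t\star\alpha_t$. A \emph{pass} consists of $m$ steps starting at a multiple of $m$. Algorithm~\ref{algo} repeats passes until a designated world has rank zero.

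\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A ranking function $\kappa$}
\While{$\whalt\notin\modelsOf{\kappa}$}{
$\kappa\leftarrow\kappa\star\alpha_0\star\dots\star\alpha_{m-1}$\;
}
\Return $\kappa$\;
\caption{\textsf{Run-Loop}$(\star,\Lambda,\whalt)$}\label{algo}
\end{algorithm}

\begin{definition}\label{def:compute}
The operator $\star$ \emph{computes} a partial function $f:\N\to\N$ \emph{with the loop} $\Lambda$ if there are a world $\whalt$ and total computable maps $\mathtt{enc}$ and $\mathtt{dec}$ with the following property. Algorithm~\ref{algo} terminates on $\mathtt{enc}(n)$ exactly when $f(n)$ is defined, and in that case $\mathtt{dec}$ maps its result to $f(n)$.
\end{definition}

Up to a numbering of words, the simulation algorithm of \citet{SB22} is an instance of this scheme with $m=5$ and $|\Omega|=4$. Allowing arbitrary computable encodings strengthens our lower bound. The matching construction uses simple explicit ones.

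\section{Lower Bounds}

The \emph{profile} of a world is the set of loop formulas that it satisfies. The \emph{width} of a loop is the number of maximal consistent subsets of its set of formulas. Each such subset is a profile, so the width is at most the number of worlds satisfying some loop formula. In particular, every loop over two atoms has width at most four.

\begin{definition}
A run is \emph{eventually linear} if there are a positive multiple $p$ of $m$ and a map $\Delta:\Omega\to\N$ such that $\kappa_{t+p}=\kappa_t+\Delta$ for all large $t$.
\end{definition}

Throughout this section $\star$ is damped. We abbreviate $h_{\alpha_t}$ and $c_{\alpha_t}$ to $h_t$ and $c_t$, and write $\eta_t$ for the boost in step $t$. By \eqref{eq:step}, this step raises $\kappa(v)-\kappa(w)$ by $\eta_t$ if $w$ satisfies $\alpha_t$ and $v$ does not. It leaves the difference unchanged if $v$ and $w$ agree on $\alpha_t$.

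\subsection{Relevant Worlds}

We first remove the formulas and worlds that play no role in the long run.

\begin{proposition}\label{prop:reduce}
Suppose that some run of a loop is not eventually linear. Then there are a loop using only formulas of the given one, a run $(\kappa_t)$ of it, a set $W\subseteq\Omega$, and integers $L\geq1$ and $K\geq2L$ such that the following hold.
\begin{itemize}
\item[\normalfont(W1)] The profiles of the worlds in $W$ are pairwise distinct maximal consistent subsets.
\item[\normalfont(W2)] At every time, each loop formula has a model in $W$ of rank at most $L$. In each step, every rank changes by at most $L$, and $\eta_t\leq2L$.
\item[\normalfont(W3)] The minimum $\kappa_t(\alpha_t)$ is attained in $W$. If $\alpha_t$ has a countermodel in $W$ of rank at most $K$, then $\kappa_t(\neg\alpha_t)$ is attained in $W$ as well. Otherwise $\eta_t=c_t$.
\item[\normalfont(W4)] Each world in $W$ has rank at most $K$ infinitely often. The numbers $M_t=\max_{w\in W}\kappa_t(w)$ all exceed $K+L$ and tend to infinity.
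\end{itemize}
\end{proposition}

\begin{proof}
We may discard finitely many initial passes whenever convenient. A step with boost $0$ has positive prior firmness by (D1), so it changes nothing. Hence we may delete from the loop all occurrences of every formula that receives a positive boost only finitely often. The remaining loop is non-empty, and its run is still not eventually linear.

Let $H=\max_j h_j(0)$ and $L=mH$. By (D2), $h_j(\tau)-\max(-\tau,0)\leq h_j(0)$ for all $\tau$, so a step raises each rank by at most $H$. After the first pass, every loop formula has had a model of rank $0$ within the last $m$ steps. Therefore $\kappa_t(\alpha_j)\leq L$ for all $j$. It follows that a step lowers each rank by at most $L$, and that $\eta_t\leq\kappa_t(\alpha_t)+H\leq2L$.

Call a world \emph{escaping} if its rank tends to infinity. Worlds with equal profiles keep a constant rank difference. If the profile of $v$ is properly contained in that of $w$, then $\kappa_t(v)-\kappa_t(w)$ never decreases and increases infinitely often, so $v$ is escaping. From each profile class of non-escaping worlds choose one world of least rank, and let $W$ consist of these. This gives (W1).

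Choose $K\geq2L$ so that each world in $W$ has rank at most $K$ infinitely often, and $h_j(\tau)=c_j$ for all $j$ and all $\tau\geq K$. Discard passes until the escaping worlds stay above $K$. From then on, every world of rank at most $K$ has a representative in $W$ with the same profile and no greater rank. This gives (W2) and (W3).

By (W3), the pair $(t\bmod m,\ \kappa_t|_W)$ determines $\kappa_t(\alpha_t)$ and $\eta_t$. It thus determines the increment $\kappa_{t+1}-\kappa_t$ on all of $\Omega$, and the next pair. If a pair occurred twice, the increments would be eventually periodic, with a period divisible by $m$. Their sum over a period would be non-negative because ranks are, and the run would be eventually linear. So no pair occurs twice, and $M_t\to\infty$. Discarding further passes gives (W4).
\end{proof}

By (W4), a run that is not eventually linear has to pass ever larger ranks from world to world. We now show that this takes five worlds and five formulas.

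\subsection{Four Worlds}

\begin{proposition}\label{prop:worlds}
Conditions {\normalfont(W1)--(W4)} imply $|W|\geq5$.
\end{proposition}

\begin{proof}
Suppose $|W|\leq4$. No world of $W$ satisfies all loop formulas: otherwise $|W|=1$ by (W1), and $M_t\leq L$ by (W2). So by (W2), at every time at least two worlds of $W$ have rank at most $L$.

Call a world of $W$ \emph{high} when its rank exceeds $K$. At every time one or two worlds are high. If two are, then $|W|=4$, and the other two have rank at most $L$ and cannot be high one step later. The high pair is therefore constant on any time interval during which two worlds are high. By (W4), each such interval is finite.

Hence there are infinitely many \emph{solo times}, at which exactly one world, the \emph{leader}, is high. Its rank exceeds $K+L$, so it is also high one step earlier and one step later. For consecutive solo times $t<t'$, both leaders are thus high at all times strictly between $t$ and $t'$, and they coincide if $t'=t+1$. If the two leaders $v,w$ differ, we call $[t,t']$ a \emph{handover} from $v$ to $w$.

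There are infinitely many handovers, since otherwise the last leader would stay high forever. Let the $i$-th handover go from $v_i$ to $v_{i+1}$. A pass is \emph{inner} if it begins and ends strictly inside a handover. All but at most $2m$ steps of a handover belong to inner passes.

\smallskip
\emph{Claim 1: $v_{i+2}\neq v_i$ for all large $i$.}
Write $W=\{v,w,u,z\}$ and consider a step with input $\alpha_j$ at a time when $v$ and $w$ are high. Put $d=\kappa(z)-\kappa(u)$, so that $|d|\leq L$. By (W2), $u$ or $z$ satisfies $\alpha_j$. By (W3), the boost and the next value $G_j(d)$ of $d$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Models of $\alpha_j$ among $u,z$ & Boost & $G_j(d)$\\
\midrule
both & $c_j$ & $d$\\
only $u$ & $h_j(d)$ & $d+h_j(d)$\\
only $z$ & $h_j(-d)$ & $d-h_j(-d)$\\
\bottomrule
\end{tabular}
\end{center}
The table defines maps $G_j:\Z\to\Z$. For $d\leq d'$, condition (D2) yields
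\begin{equation}\label{eq:nonexp}
0\leq G_j(d')-G_j(d)\leq d'-d,
\end{equation}
with equality on the right only if $d$ and $d'$ give the same boost.

The map $G=G_{m-1}\circ\dots\circ G_0$ is non-decreasing. In a handover between $v$ and $w$, in either direction, the values of $d$ at the boundaries of the inner passes therefore form a monotone sequence in $[-L,L]$. So all but at most $2L$ inner passes start at a fixed point of $G$. For two fixed points of $G$, equality must hold on the right of \eqref{eq:nonexp} in every step of the pass. All fixed points thus produce the same sequence of boosts.

Consequently there is an integer $e$, depending only on $v$ and $w$, such that every inner pass starting at a fixed point changes $\kappa(w)-\kappa(v)$ by $e$. The other steps of a handover are bounded in number, and each changes this difference by at most $2L$.

A handover $[t,t']$ from $v$ to $w$ raises the difference by at least $M_t+M_{t'}-2K$, which tends to infinity with $t$. A sufficiently late handover from $v$ to $w$ therefore forces $e>0$. A sufficiently late one from $w$ to $v$ forces $e<0$. These cannot both occur, and Claim~1 follows.

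\smallskip
For $w\in W$ define
\[
b(w)=\sum_{0\leq j<m,\ w\not\models\alpha_j}c_j .
\]

\emph{Claim 2: $b(v_{i+2})>b(v_i)$ for all large $i$.}
Put $u=v_i$, $v=v_{i+1}$ and $w=v_{i+2}$. These are distinct by Claim~1. Let $z$ be the fourth world of $W$. During the $i$-th handover, $u$ and $v$ were high at the same time. By (W2),
\begin{equation}\label{eq:cover}
\text{every loop formula is satisfied by $w$ or by $z$.}
\end{equation}
We follow $\kappa(w)-\kappa(u)$ through an inner pass of the next handover $[t,t']$, in which $v$ and $w$ are high.
\begin{itemize}
\item If $u\models\alpha_j$ and $w\not\models\alpha_j$, then $z\models\alpha_j$ by \eqref{eq:cover}. All countermodels of $\alpha_j$ in $W$ are then high. By (W3), the difference rises by exactly $c_j$.
\item If $w\models\alpha_j$ and $u\not\models\alpha_j$, the difference falls by the boost, which is at least $c_j$.
\item Otherwise the difference is unchanged.
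\end{itemize}
The net increase over an inner pass is thus at most $b(w)-b(u)$. The remaining steps of the handover contribute at most $4mL$. But the difference is at most $K$ at time $t$ and at least $M_{t'}-K$ at time $t'$. For large $i$ this requires $b(w)>b(u)$, which is Claim~2.

\smallskip
Since $b$ takes only finitely many values, Claim~2 is a contradiction.
\end{proof}

\subsection{Four Formulas}

Four formulas can have as many as six maximal consistent subsets, so they need a further argument.

\begin{proposition}\label{prop:formulas}
Conditions {\normalfont(W1)--(W4)} imply that the loop contains at least five distinct formulas.
\end{proposition}

\begin{proof}
Suppose it contains at most four. By (W1) and Proposition~\ref{prop:worlds}, the profiles of the worlds in $W$ form an antichain with at least five members. An antichain of subsets of a three-element set has at most three members, so there are exactly four formulas $\beta_1,\dots,\beta_4$. For the same reason, an antichain containing a singleton has at most four members, and by complementation so has one containing a three-element set. All our profiles therefore have two elements. We identify the world with profile $\{\beta_i,\beta_j\}$ with the edge $ij$. Then $W$ is a graph on $\{1,2,3,4\}$ with at least five edges.

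Let $\lambda_i(t)$ be the sum of the boosts given to $\beta_i$ before time $t$, and let $\nu(t)=\sum_{r<t}\kappa_r(\alpha_r)$. Summing \eqref{eq:step} gives
\[
\kappa_t(ij)=\kappa_0(ij)+\mu_i(t)+\mu_j(t),
\qquad\text{where}\quad
\mu_i(t)=\frac12\Bigl(\sum_{k=1}^4\lambda_k(t)-\nu(t)\Bigr)-\lambda_i(t).
\]
Let $q$ be an accumulation point of the vectors $q_t=\kappa_t|_W/M_t\in[0,1]^W$. Its largest entry is $1$. Since $M_t\to\infty$ and linear subspaces of $\mathbb{R}^W$ are closed, there are reals $\mu_1,\dots,\mu_4$ with $q(ij)=\mu_i+\mu_j$ for all $ij\in W$. By (W2), the graph $Z=\{ij\in W\mid q(ij)=0\}$ has no isolated vertex.

The graph $Z$ is connected. Otherwise it would be a perfect matching, and so $\mu_1+\dots+\mu_4=0$. As $W$ lacks at most one edge, it contains a second perfect matching. The values of $q$ on this matching would be non-negative with sum zero, so its edges would lie in $Z$ too, a contradiction.

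Connectedness gives $\mu_i=\pm\mu_1$ for all $i$. Each entry of $q$ is therefore $0$ or $2|\mu_1|$, whence $q\in\{0,1\}^W$. So the bounded sequence $(q_t)$ has finitely many accumulation points. By (W2) and (W4), $q_{t+1}-q_t\to0$, and hence the sequence converges. A world at which the limit is $1$ has rank tending to infinity. This contradicts (W4).
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:lower}
Let $\star$ be damped, and let $\Lambda$ be a loop that has width at most four or contains at most four distinct formulas.
\begin{enumerate}
\item[\normalfont(a)] Every run is eventually linear. The preorders $\preceq_{\kappa_t}$, and hence the beliefs, are eventually periodic.
\item[\normalfont(b)] Termination of Algorithm~\ref{algo} is decidable, given $\Lambda$, the tables of $h_0,\dots,h_{m-1}$, the world $\whalt$ and the initial ranking function.
\item[\normalfont(c)] Every partial function that $\star$ computes with $\Lambda$ has a decidable domain.
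\end{enumerate}
\end{theorem}

\begin{proof}
(a) Deleting formulas does not increase the width, because distinct maximal consistent subsets of the smaller set extend to distinct ones of the larger set. By Propositions~\ref{prop:reduce}--\ref{prop:formulas}, a run that is not eventually linear thus requires width at least five and at least five formulas. In an eventually linear run, the sign of each difference $\kappa_t(v)-\kappa_t(w)$ is eventually constant on each residue class of $t$ modulo $p$.

(b) From the tables we obtain a definition of each map $\kappa\mapsto\kappa\star\alpha_j$ in the first-order theory of $(\Z,+,<)$, which is decidable \citep{Pre29}. Enumerate all pairs $t\geq0$, $p>0$ of multiples of $m$, and compute $\Delta=\kappa_{t+p}-\kappa_t$. Test whether $\Delta\geq0$ and whether, for all $n\in\N$, the vector $\kappa_t+n\Delta$ is a ranking function that $p/m$ passes take to $\kappa_t+(n+1)\Delta$. This is a sentence of the theory, and by (a) it is true for some pair.

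For such a pair, the ranking functions at pass boundaries are the finitely many before time $t$, together with those obtained from some $\kappa_t+n\Delta$ by fewer than $p/m$ passes. Whether one of them gives $\whalt$ rank zero is again a sentence of the theory.

(c) Apply (b) to $\mathtt{enc}(n)$.
\end{proof}

\section{Turing Completeness with Five Worlds and Five Formulas}

We now show that both bounds of Theorem~\ref{thm:lower} are attained together, by the operator $\bullet$.

\subsection{Register Machines}

A register machine has finitely many registers with values in $\N$ and finitely many numbered instructions. An instruction either halts, or increments a register and names the next instruction, or branches on whether a register is zero and decrements it if it is not. Every partial computable function is computed by such a machine, started at instruction $1$, with input and output in the first register and all other registers initially zero \citep{Min67}.

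We use the prime power coding of \citet{Min67} and \citet{Con72}, with an extra factor that makes the codes grow. Choose distinct primes $p_1=2,p_2,\dots$ for the registers and $\pi_1,\pi_2,\dots$ for the instructions. Let $P$ be the product of all of them, and $Q=P^2+1$. A \emph{code} of the configuration with instruction $i$ and register contents $r_1,r_2,\dots$ is any number
\[
N=Q^k\,\pi_i\prod_jp_j^{r_j},\qquad k\in\N .
\]
As $Q$ is coprime to $P$, the residue $\rho\in\{1,\dots,P\}$ of $N$ modulo $P$ determines the instruction and which registers are zero.

Call $\rho$ \emph{live} if exactly one $\pi_i$ divides it and instruction $i$ does not halt. For live $\rho$, the next machine step multiplies the code by a factor $\pi_{i'}p_j^{\varepsilon}/\pi_i\geq1/P$, where $\varepsilon\in\{-1,0,1\}$, and this factor depends only on $\rho$. Let $g_\rho$ be $Q$ times this factor. Then $g_\rho>P\geq2$, and for every code $N$ with residue $\rho$, the number $g_\rho N$ is a code of the successor configuration.

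Following Minsky, we will multiply by moving a number between two counters at different rates. Related simulations of Collatz-like functions by piecewise affine integer maps are given by \citet{BA13}. Our task is to carry this out with a fixed sequence of five kinds of revision.

\subsection{Simulation Machinery}

\begin{figure}[t]
\centering
\begin{tabular}{ccccccl}
\toprule
World & $\varphi_{0,s}$ & $\varphi_{0,a}$ & $\varphi_{0,x,y}$ & $\varphi_{s,a,x}$ & $\varphi_{s,a,y}$ & Role\\
\midrule
$\omega_0$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & & & reference level\\
$\omega_s$ & $\checkmark$ & & & $\checkmark$ & $\checkmark$ & control and halting\\
$\omega_a$ & & $\checkmark$ & & $\checkmark$ & $\checkmark$ & auxiliary\\
$\omega_x$ & & & $\checkmark$ & $\checkmark$ & & first counter\\
$\omega_y$ & & & $\checkmark$ & & $\checkmark$ & second counter\\
\bottomrule
\end{tabular}
\caption{The five formulas and their models.}\label{fig}
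\end{figure}

Over three atoms, fix five worlds and the five formulas whose models are shown in Figure~\ref{fig}. The other three worlds satisfy none of these formulas. Under $\bullet$ their ranks affect no other rank, so we ignore them. We list ranks in the order $\langle\kappa(\omega_0);\kappa(\omega_s),\kappa(\omega_a),\kappa(\omega_x),\kappa(\omega_y)\rangle$, and for $s,a,x,y\in\N$ we abbreviate
\[
(s,a,x,y)=\langle0;\,s+1,\,a+1,\,x+1,\,y+1\rangle,
\qquad
[s,x,y]=(s,0,x,y).
\]
A \emph{word} is a sequence of the five formulas, applied by $\bullet$ from left to right. With $\mu=\min(s,a)$, four basic words act on $(s,a,x,y)$ as follows:
\begin{align*}
\wS&=\varphi_{0,a} &&\text{gives } (s+1,\,a,\,x+1,\,y+1),\\
\wA&=\varphi_{0,s} &&\text{gives } (s,\,a+1,\,x+1,\,y+1),\\
\wX&=\varphi_{s,a,x}\,\varphi_{0,x,y} &&\text{gives } (s-\mu,\,a-\mu,\,x-\mu-2,\,y)\quad\text{if }x\geq\mu+2,\\
\wY&=\varphi_{s,a,y}\,\varphi_{0,x,y} &&\text{gives } (s-\mu,\,a-\mu,\,x,\,y-\mu-2)\quad\text{if }y\geq\mu+2.
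\end{align*}
For $\wX$, the intermediate ranks are $\langle1;s-\mu,a-\mu,x-\mu,y+2\rangle$, and $\wY$ is symmetric.

Exchanging $\omega_x$ with $\omega_y$ permutes the five formulas, and so does exchanging $\omega_s$ with $\omega_a$. Every construction below therefore has a mirror image under each exchange. We build three kinds of words: transfers, moves and jumps.

\begin{proposition}[Transfers]\label{prop:transfer}
For all $B\in\N$, $F:\{0,\dots,B\}\to\Z$ and $\delta\in\Z$, there is a word that maps $[s,x,y]$ to $[s,\,x+F(s),\,y-F(s)+\delta]$ whenever $s\leq B$ and the resulting entries are non-negative.
\end{proposition}

\begin{proof}
The word $(\wS\wA)^3\,\wX\,\wY^3$ acts by
\[
[s,x,y]\mapsto(s+3,3,x+6,y+6)\mapsto[s,x+1,y+6]\mapsto[s,x+1,y].
\]
Followed by $\wX$, it decrements $x$ whenever $x\geq1$. By symmetry we can add arbitrary integer constants to $x$ and $y$, for every $s$, as long as the results are non-negative.

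Now let $k\in\N$ and $\mu=\min(s,k)$. For $x,y\geq2$, the word $\wA^k\,\wX\,\wS^k\,\wY$ acts by
\begin{align*}
[s,x,y]&\mapsto(s,\,k,\,x+k,\,y+k)\\
&\mapsto(s-\mu,\,k-\mu,\,x+k-\mu-2,\,y+k)\\
&\mapsto(s+k-\mu,\,k-\mu,\,x+2k-\mu-2,\,y+2k)\\
&\mapsto[s,\,x-\mu+2k-2,\,y+\mu+k-2].
\end{align*}
Up to constants, it moves $\min(s,k)$ units from $x$ to $y$. Its mirror image moves them from $y$ to $x$. For $s\leq B$ we have
\[
F(s)=F(0)+\sum_{k=1}^{B}\bigl(F(k)-F(k-1)\bigr)\bigl(\min(s,k)-\min(s,k-1)\bigr).
\]
Hence some concatenation of these words has the required effect up to constants, for all sufficiently large $x$ and $y$. Add a sufficiently large constant to both counters beforehand, and correct all constants at the end.
\end{proof}

\begin{proposition}[Moves]\label{prop:move}
For each $B\in\N$ there are words $\DOWN$ and $\UP$ that act as follows for $s\leq B$. Both map $[s,x,y]$ to $[s,x-1,y]$ if $x\geq1$. Moreover,
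\[
\DOWN:\ [s,0,y]\mapsto[s-1,0,y+1]\quad(s\geq1),
\qquad\qquad
\UP:\ [s,0,y]\mapsto[s+1,0,y+2].
\]
\end{proposition}

\begin{proof}
Let $e=1$ if $x=0$, and $e=0$ otherwise. For $\DOWN$ assume $s\geq e$. Revising $[s,x,y]$ by $\varphi_{s,a,x}$ gives $\langle1;s,0,x,y+2\rangle$. Revising next by $\varphi_{0,x,y}$ and then by $\varphi_{0,s}$ gives
\begin{align*}
&\langle0;s+1,1,x-1,y+1\rangle\ \text{ and then }\ \langle0;s+1,2,x,y+2\rangle &&\text{if }x\geq1,\\
&\langle1;s+1,1,0,y+2\rangle\ \text{ and then }\ \langle0;s,2,1,y+3\rangle &&\text{if }x=0.
\end{align*}
In both cases the result is $(s-e,\,1,\,x-1+e,\,y+1+e)$. The word $\wS\wS\wA\wY$ turns it into $[s-e,\,x+2+e,\,y+e]$. Subtracting $3$ from $x$ completes $\DOWN$. This word works without any upper bound on $s$.

For $\UP$ put $k=B+1$. In this paragraph, mirror images exchange $\omega_s$ and $\omega_a$. Let $\wR$ add $2$ to $y$, apply $\wA^k\wY$, and then subtract $k$ from $x$ by the mirrored subtraction word. For $s\leq k$, it maps $[s,x,y]$ to $(0,\,k-s,\,x,\,y+k-s)$. If $s\leq B$, the mirror image of $\DOWN$ takes this to
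\[
(0,\ k-s-e,\ x-1+e,\ y+k-s+e),
\]
and the mirror image of $\wR$ then gives $[s+e,\,x-1+e,\,y+k+2e]$. Subtracting $k$ from $y$ completes $\UP$.
\end{proof}

For a multiple $B$ of $5$, call $0,5,10,\dots,B$ the \emph{control values}.

\begin{proposition}[Jumps]\label{prop:jump}
Let $b\neq b'$ be control values, let $r\in\N$, and let $E\geq3B$ be a multiple of $5$. There is a word that maps $[b,r,y]$ to $[b',0,y+r+E]$ for all $y$, and fixes every $[s,x,y]$ such that $s$ is a control value and $s\neq b$ or $x>r$.
\end{proposition}

\begin{proof}
The numbers
\[
n_\downarrow=\frac{E-3(b'-b)}{5},\qquad n_\uparrow=\frac{E+2(b'-b)}{5}
\]
are non-negative integers with $n_\uparrow-n_\downarrow=b'-b$ and $2n_\downarrow+3n_\uparrow=E$. Put $\ell=n_\downarrow+n_\uparrow$. Choose a walk from $b$ to $b'$ within $\{0,\dots,B\}$ that has $n_\downarrow$ unit steps down and $n_\uparrow$ unit steps up, and read it as a sequence of $\ell$ moves. Call the triples $[b,r,y]$ \emph{selected}, and the triples to be fixed \emph{unselected}. The word has four parts.
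\begin{enumerate}
\item Apply the transfer with $\delta=1$, $F(b)=-r$, and $F=1$ elsewhere. A selected triple becomes $[b,0,y+r+1]$. Every unselected triple now has a positive first counter.
\item Apply the first move. The first entry of a selected triple becomes $b\pm1$, which is not a control value. An unselected triple $[s,x,y]$ is restored if $s\neq b$, and has become $[b,\,x-r-1,\,y+r+1]$ if $s=b$.
\item Apply the transfer with $\delta=\ell-1$, $F(b)=r+\ell$, $F=\ell-1$ on the other control values, and $F=0$ elsewhere. Every unselected triple $[s,x,y]$ has now become $[s,\,x+\ell-1,\,y]$. A selected triple gains $\ell-1$ in its second counter.
\item Apply the remaining $\ell-1$ moves. These restore all unselected triples.
\end{enumerate}
A selected triple follows the walk to $b'$ with first counter $0$. In total, its second counter gains $(r+1)+(\ell-1)+n_\downarrow+2n_\uparrow=r+E$.
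\end{proof}

We denote this word by $J_x(b,r,b',E)$. Its mirror image $J_y(b,r,b',E)$ maps $[b,x,r]$ to $[b',x+r+E,0]$.

\subsection{The Simulation}

\begin{theorem}\label{thm:upper}
The operator $\bullet$ computes every partial computable function $f$ with a loop over the five formulas of Figure~\ref{fig}. The input $n$ is encoded by making the rank of $\omega_x$ an affine function of $2^n$, with all other ranks constant. The output is the exponent of $2$ in an affine function of the final rank of $\omega_y$. The same holds for each reinforcement operator $\bullet_k$.
\end{theorem}

\begin{proof}
Take a register machine for $f$, with $P$ and $g_\rho$ as above, and let $B=5(P+1)$. Choose a multiple $U\geq3B$ of $5$ such that
\[
u_\rho=\frac{2U}{g_\rho-2}
\]
is an integer for every live $\rho$. For a code $N$ with residue $\rho$ we use two types of ranking functions:
\begin{align*}
\READ(N,j)&=[B,\ jU,\ 2(N-j)U] &&\text{for }1\leq j\leq N,\ j\equiv N\!\!\pmod P,\\
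\MULT(N,j)&=[5\rho,\ (N^*-j)(u_\rho+U),\ ju_\rho] &&\text{for live $\rho$ and }1\leq j\leq N^*.
\end{align*}
Here $N^*=g_\rho N-2N$ is a positive integer, and
\begin{equation}\label{eq:mult}
N^*u_\rho=2NU,\qquad N^*(u_\rho+U)=g_\rho NU .
\end{equation}
Let $\mathtt{BODY}$ be the concatenation of the following three parts.
\begin{enumerate}
\item For $i=1,\dots,P$ in increasing order, the jump $J_x(B,\,iU,\,b_i,\,iU)$, where $b_i=5i$ if $i$ is live and $b_i=0$ otherwise.
\item For each live $\rho$, and for $i=1,\dots,P$ in increasing order, the jump $J_y(5\rho,\,iu_\rho,\,B,\,iU)$.
\item The transfer with $\delta=PU$, $F(B)=-PU$, $F(5\rho)=P(u_\rho+U)$ for live $\rho$, and $F=PU$ elsewhere.
\end{enumerate}

\emph{Part 1} fixes all $\MULT$ triples, and fixes $\READ(N,j)$ if $j>P$. If $j\leq P$, then $j=\rho$. The jumps with $i<\rho$ fix the triple, the jump with $i=\rho$ maps it to $[b_\rho,0,2NU]$, and the later jumps fix the result. If $\rho$ is live, the result is $\MULT(N,N^*)$ by \eqref{eq:mult}. Otherwise $N$ codes a halting configuration, and the result is $[0,0,2NU]$.

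\emph{Part 2} fixes all $\READ$ triples, and fixes $\MULT(N,j)$ if $j>P$. If $j\leq P$, then exactly the jump with parameters $\rho$ and $i=j$ acts. By \eqref{eq:mult}, it produces
\[
[B,\ N^*(u_\rho+U),\ 0]=\READ(g_\rho N,\,g_\rho N),
\]
and here $g_\rho N>P$. Parts 1 and 2 both fix every triple with first entry $0$.

\emph{Part 3} thus meets a $\READ$ or $\MULT$ triple only when $j>P$, and it replaces $j$ by $j-P$. It maps $[0,x,y]$ to $[0,x+PU,y]$.

Now iterate $\mathtt{BODY}$ from $\READ(N_0,N_0)$, where $N_0=\pi_12^n$. Each $\READ$ phase and each $\MULT$ phase ends, because $j$ decreases. The successive values of $N$ are codes of the successive configurations of the machine on input $n$. So the first entry is $0$ after some iteration if and only if the machine halts. In that case $y=2NU$ for a code $N$ of the halting configuration.

It remains to make halting visible in $\modelsOf{\kappa}$. Let $\Lambda$ consist of $\varphi_{0,x,y}$, then $\mathtt{BODY}$, then a word adding $2$ to $x$, and finally $\varphi_{s,a,x}$. The last two parts take $[s,x,y]$ to
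\[
\langle1;\ s,\ 0,\ x+2,\ y+2\rangle,
\]
and the first formula of the next pass takes this back to $[s,x,y]$. At a pass boundary, $\omega_s$ therefore has rank zero exactly when $s=0$. Put $\whalt=\omega_s$ and
\[
\mathtt{enc}(n)=\langle1;\ B,\ 0,\ U\pi_12^n+2,\ 2\rangle,
\]
with rank $1$ for the three ignored worlds. Algorithm~\ref{algo} terminates on $\mathtt{enc}(n)$ exactly when $f(n)$ is defined. If it returns $\kappa$, then $f(n)$ is the exponent of $2$ in $N=(\kappa(\omega_y)-2)/(2U)$, since $Q$ is odd.

Finally, $(k\kappa)\bullet_k\alpha=k(\kappa\bullet\alpha)$. The same loop therefore works for $\bullet_k$ when all ranks are multiplied by $k$.
\end{proof}

Taking for $f$ a universal partial computable function gives a single loop, of width five and with five distinct formulas, whose termination under $\bullet$ is undecidable. Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

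\begin{observation}
For damped operators driven by a fixed loop of contingent inputs, Turing completeness requires three atoms, five worlds that satisfy some input, and five distinct formulas. These minima are attained simultaneously by Darwiche and Pearl's operator.
\end{observation}

\section{Conclusion}

We have determined how far the theorem of \citet{SB22} extends to damped operators. On their four worlds it fails for every such operator and every loop, because all runs are eventually linear. With a fifth world it holds for $\bullet$, with as many distinct formulas as they use, and no number of additional worlds can save a formula. Damping is thus a restriction of the kind they asked for, and it excludes universal computation precisely on signatures with at most two atoms.

The lower bound concerns fixed loops. It says nothing about controllers that choose inputs after inspecting the agent's beliefs, or about operators that may reduce the firmness of their input. We leave open the least length of a universal loop for $\bullet$, counting repetitions, and which damped operators besides reinforcement attain the threshold.

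\begin{thebibliography}{99}

\bibitem[Baltag and Smets(2009)]{BS09}
Baltag, A., and Smets, S. 2009. Group belief dynamics under iterated revision: Fixed points and cycles of joint upgrades. In \emph{Proc.\ TARK 2009}.

\bibitem[Ben-Amram(2013)]{BA13}
Ben-Amram, A.~M. 2013. Mortality of iterated piecewise affine functions over the integers: Decidability and complexity. In \emph{Proc.\ STACS 2013}.

\bibitem[Conway(1972)]{Con72}
Conway, J.~H. 1972. Unpredictable iterations. In \emph{Proc.\ 1972 Number Theory Conference}, University of Colorado, Boulder, 49--52.

\bibitem[Darwiche and Pearl(1997)]{DP97}
Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. \emph{Artificial Intelligence} 89:1--29.

\bibitem[Jin and Thielscher(2007)]{JT07}
Jin, Y., and Thielscher, M. 2007. Iterated belief revision, revised. \emph{Artificial Intelligence} 171:1--18.

\bibitem[Klein and Rendsvig(2017)]{KR17}
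Klein, D., and Rendsvig, R.~K. 2017. Turing completeness of finite, epistemic programs. arXiv:1706.06845.

\bibitem[Liberatore(1997)]{Lib97}
Liberatore, P. 1997. The complexity of iterated belief revision. In \emph{Proc.\ ICDT 1997}.

\bibitem[Minsky(1967)]{Min67}
Minsky, M.~L. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Presburger(1929)]{Pre29}
Presburger, M. 1929. \"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, 92--101.

\bibitem[Sauerwald and Beierle(2022)]{SB22}
Sauerwald, K., and Beierle, C. 2022. Iterated belief change, computationally. In \emph{Proc.\ KR 2022}. arXiv:2202.08856.

\bibitem[Spohn(1988)]{Spo88}
Spohn, W. 1988. Ordinal conditional functions: A dynamic theory of epistemic states. In \emph{Causation in Decision, Belief Change, and Statistics}, 105--134. Kluwer.

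\end{thebibliography}

\end{document}
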